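# The Coverage Ceiling: The Exact Approximation Threshold for Benchmark Selection at Every Effective Dimensionality

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well $r$ benchmarks can be chosen in polynomial time to cover the variance of a suite. Wang (2026) reports that LLM leaderboards have small effective dimensionality $d_{\rm eff}$, and states that greedy selection attains the optimal ratio $1-1/e$. We prove that on suites with $d_{\rm eff}\le d$ the threshold is

$$c(d)=\frac{1+2d^{1/4}}{d^{1/2}+2d^{1/4}}.$$

Every smaller ratio is attained by a deterministic polynomial-time algorithm, and every larger ratio is NP-hard. At the reported value $d=4.80$ the threshold is $0.769$, while greedy selection guarantees at most $0.627$. For $d\ge15$ the ratio $1-1/e$ is NP-hard to attain, and with no bound on $d_{\rm eff}$ so is every constant ratio. More generally, we find the exact attainable coverage for every optimal coverage and every constant enlargement of the budget. The lower bound rests on a transfer theorem, which turns a finite example separating subset selection from principal components into an NP-hardness gap.

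## 1 Introduction

**Benchmarks can be useful only in combination.** Two noisy scores may each say little about a capability, although their difference measures it exactly. A rule that adds one benchmark at a time misses such a pair. We show that larger groups of this kind are hidden from every efficient rule, unless P = NP, and we compute exactly how much coverage they can hide.

**Guarantee, attain, obstruct.** We first find the coverage that $d_{\rm eff}$ alone *guarantees* (Theorem 1). We then *attain* an explicit curve of coverage values by volume sampling (Theorem 2a). Finally we *obstruct* every improvement on that curve (Theorems 2b and 4). The worst point of the curve gives $c(d)$ (Theorem 3).

**Earlier work, in brief.** The Greedy Benchmark Selection theorem of Wang (2026) derives the ratio $1-1/e$ from submodularity of coverage. Coverage is the maximisation form of column subset selection, and it is known not to be submodular (Altschuler et al., 2016; Smola, 2026). This leaves open whether the ratio itself is right, and what low effective dimensionality is worth to an algorithm. We answer both questions. Section 7 compares our results with earlier algorithms and hardness results.

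## 2 Setup

**The coverage model.** A *suite* is a list of unit vectors $\ell_1,\dots,\ell_k$. Their Gram matrix $\Sigma$ is the benchmark correlation matrix. Let $P_T$ be the orthogonal projection onto $\operatorname{span}\{\ell_j:j\in T\}$. The *coverage* of $T\subseteq[k]$ is

$$f(T)=\frac1k\sum_{j=1}^k\|P_T\ell_j\|^2 .$$

This is the mean $R^2$ when every benchmark is regressed on those in $T$, and it depends only on $\Sigma$. Taking the $\ell_j$ to be the columns of $\Sigma^{1/2}$ gives Wang's formula $\operatorname{tr}(P_T\Sigma)/\operatorname{tr}\Sigma$. An algorithm receives a rational matrix $\Sigma$ and a budget $1\le r\le k$.

**Notation.**

| Symbol | Meaning |
|---|---|
| $\mu_1\ge\dots\ge\mu_k$ | eigenvalues of $\Sigma/k$, which sum to $1$ |
| $d_{\rm eff}=1/\sum_i\mu_i^2$ | effective dimensionality (participation ratio) |
| $\mathrm{OPT}_r$ | largest coverage of at most $r$ benchmarks |
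| $\rho$ | a parameter with $d_{\rm eff}\le\rho^{-2}$; $\rho=0$ imposes no condition |
| $\alpha$ | factor by which the budget may be enlarged |

Principal components give the upper bound $\mathrm{OPT}_r\le\mu_1+\dots+\mu_r$. *Greedy selection* repeatedly adds a benchmark that increases $f$ the most.

## 3 Greedy Coverage

**Theorem 1 (Greedy Selection at Bounded Effective Dimensionality).** *Fix $d>1$ and consider suites with $d_{\rm eff}\le d$.*

*(a) **Absolute coverage.** After $r$ steps, greedy selection has coverage at least*
$$\frac{r}{d+(r-1)\sqrt d}.$$
*For every $r$ and $d$ this number is also the infimum of $\mathrm{OPT}_r$ over these suites.*

*(b) **Approximation ratio.** The worst-case ratio of greedy coverage to $\mathrm{OPT}_r$ lies between $1/(1+\sqrt d)$ and $2/(1+\sqrt d)$.*

*Proof in Appendix A.* By part (b), greedy selection can miss the ratio $1-1/e$ as soon as $d\ge4.69$.

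**Worked example: twelve benchmarks.** Wang's theorem also bounds the number of benchmarks needed for coverage $\tau$ by $\lceil\ln(1/(1-\tau))/\ln(k/(k-d_{\rm eff}))\rceil$. For $k=12$, $d_{\rm eff}=4.8$ and $\tau=0.9$ this gives $5$. Now let all pairwise correlations equal $\sqrt{3/22}$, so that $d_{\rm eff}=4.8$. Every unselected benchmark keeps unexplained variance at least $1-\sqrt{3/22}>0.63$. Hence $11$ benchmarks are needed.

## 4 Approximation Threshold

**The coverage curve.** For $0\le\rho\le\tau\le1$ and $\alpha\ge0$, let $G_\alpha(\tau,\rho)$ be the smaller root of

$$q(x)=(x-\rho)(1-x)-\alpha(\tau-\rho)(\tau-x).\tag{1}$$

This root lies in $[\rho,\tau]$, and it is strictly less than $\tau$ when $\rho<\tau<1$. For example,

$$G_1(\tau,0)=\tfrac12\Big(1+\tau-\sqrt{(1-\tau)(1+3\tau)}\Big),$$

which behaves like $\tau^2$ near $0$ and like $1-\sqrt{1-\tau}$ near $1$.

**Theorem 2 (Exact Coverage Curve).** *Fix $\alpha\ge1$ rational and $\varepsilon>0$.*

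*(a) **Algorithm.** A deterministic polynomial-time algorithm selects at most $\alpha r$ benchmarks with the following guarantee. Whenever $0\le\rho\le\tau\le1$, $d_{\rm eff}\le\rho^{-2}$ and $\mathrm{OPT}_r\ge\tau$, their coverage is at least $G_\alpha(\tau,\rho)-\varepsilon$.*

*(b) **Tightness.** Fix also $0\le\rho<\tau<1$. On suites with $d_{\rm eff}\le\rho^{-2}$, it is NP-hard to distinguish*
$$\mathrm{OPT}_r\ge\tau\qquad\text{from}\qquad\mathrm{OPT}_{\alpha r}\le G_\alpha(\tau,\rho)+\varepsilon .$$

*Part (a) is proved in Appendix B and part (b) in Section 5.* The algorithm is derandomised volume sampling. It switches to exhaustive search when $r$ is below a constant depending on $\alpha$ and $\varepsilon$.

**Theorem 3 (Exact Approximation Ratio).** *Fix $d>1$ and $\varepsilon>0$. On suites with $d_{\rm eff}\le d$, a set of at most $r$ benchmarks with coverage at least $(c(d)-\varepsilon)\,\mathrm{OPT}_r$ can be found in deterministic polynomial time. Attaining the ratio $c(d)+\varepsilon$ is NP-hard.*

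*Proof.* Put $\theta=d^{-1/4}$ and $\rho=\theta^2$. Then $c=c(d)=\theta(2+\theta)/(1+2\theta)<1$. Take $\alpha=1$ and $\tau\ge\rho$ in (1). Expanding gives

$$q(c\tau)=-(1-c+c^2)\tau^2+(c+\rho)\tau-\rho=-\Big(\frac{1+\theta+\theta^2}{1+2\theta}\,\tau-\theta\Big)^2 .$$

The concave quadratic $q$ is positive strictly between $G_1(\tau,\rho)$ and $\tau$. Therefore $G_1(\tau,\rho)\ge c\tau$, with equality at

$$\tau_*=\frac{\theta(1+2\theta)}{1+\theta+\theta^2}\in(\rho,1).$$

Theorem 2(b) at $\tau_*$ gives the hardness statement.

For the algorithm, apply Theorem 2(a) with error $\varepsilon/d$ and $\tau=\mathrm{OPT}_r$. If $\tau\ge\rho$, the coverage is at least $c\tau-\varepsilon/d$. If $\tau<\rho$, then $d_{\rm eff}\le\tau^{-2}$, and the coverage is at least $G_1(\tau,\tau)-\varepsilon/d=\tau-\varepsilon/d$. Finally, $\tau\ge1/d$ by Theorem 1(a), so $\varepsilon/d\le\varepsilon\tau$. ∎

**Calibration table.** The first three rows use effective dimensionalities reported by Wang (2026). Entries are rounded.

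| Suite | $d$ | threshold $c(d)$ | upper bound on greedy ratio | $d^{-1/2}$ |
|---|---|---|---|---|
| Open LLM v2 frontier | 2.86 | 0.839 | 0.743 | 0.591 |
| Extended frontier | 4.80 | 0.769 | 0.627 | 0.456 |
| Epoch AI | 7.12 | 0.719 | 0.545 | 0.375 |
| | 15 | 0.632 | 0.410 | 0.258 |
| | 100 | 0.449 | 0.182 | 0.100 |

We have $2/(1+\sqrt d)<c(d)$ for every $d>1$, since this inequality reduces to $(1-\theta^2)(2-\theta)>0$. So greedy selection is not worst-case optimal for any $d>1$. For large $d$ its ratio has order $d^{-1/2}$, whereas $c(d)\sim2d^{-1/4}$.

## 5 Gap Transfer

The next theorem applies to any fixed suite on which subsets do worse than the best subspace. We call this suite the *base*.

**Theorem 4 (Gap Transfer).** *Let $g_1,\dots,g_N$ be linearly independent unit vectors with coverage function $f_0$. Suppose that:*

- *some subspace $U$ of dimension $s\ge1$ satisfies $\frac1N\sum_i\|P_Ug_i\|^2\ge\tau_0$;*
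- *$f_0(T)\le\psi(|T|/s)$ for all $T$, where $\psi:[0,\infty)\to[0,\infty)$ is concave and nondecreasing.*

*Fix $\alpha\ge1$, $0\le\rho<1$ and $\varepsilon>0$. On suites with $d_{\rm eff}\le\rho^{-2}$, it is NP-hard to distinguish*
$$\mathrm{OPT}_r\ge\rho+(1-\rho)\tau_0-\varepsilon\qquad\text{from}\qquad\mathrm{OPT}_{\alpha r}\le\rho+(1-\rho)\psi(\alpha)+\varepsilon .$$

*Idea of the proof.* We place a copy of the base on each edge of a Label Cover instance. We then add *keys*, which are benchmarks made of a faint signal in $U$ and a large noise vector. The keys of a satisfying labelling have noise of very low rank. Their noise can therefore be cancelled, and they reveal almost one dimension of signal each. If no good labelling exists, almost no edge carries a key whose noise can be cancelled. The full proof is in Appendix C.

**Proposition 5 (Extremal Base).** *For every $0<\tau_0<1$ and $\delta>0$, some base satisfies the hypotheses of Theorem 4 with*
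$$\psi(\alpha)=G_\alpha(\tau_0,0)+\delta(1+\alpha).$$

*Proof in Appendix D.*

*Proof of Theorem 2(b).* Substituting $x=\rho+(1-\rho)x'$ in (1) shows that

$$G_\alpha(\tau,\rho)=\rho+(1-\rho)\,G_\alpha\Big(\frac{\tau-\rho}{1-\rho},\,0\Big).$$

Choose $\tau_0$ slightly larger than $(\tau-\rho)/(1-\rho)$. Apply Theorem 4 to the base of Proposition 5, with $\delta$ and the error in Theorem 4 sufficiently small. The claim follows from the continuity of $G$. ∎

## 6 Corollaries in Practice

A leaderboard maintainer may fix a target coverage and ask for the fewest benchmarks that reach it. This problem changes character at $d^{-1/2}$.

**Corollary 6 (Target Coverage).** *Fix $d>1$ and $0<\tau<1$, and consider suites with $d_{\rm eff}\le d$.*

*(a) If $\tau<d^{-1/2}$, then $\lceil\tau(d-\sqrt d)/(1-\tau\sqrt d)\rceil$ benchmarks always suffice, and a smallest set with coverage at least $\tau$ can be found in polynomial time.*

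*(b) If $\tau>d^{-1/2}$, the size of a smallest such set is NP-hard to approximate within any constant factor.*

*Proof.* Theorem 1(a) gives the size bound in (a). The bound is a constant, so exhaustive search takes polynomial time. For (b), apply Theorem 2(b), noting that $G_\alpha(\tau,d^{-1/2})<\tau$ for every $\alpha$. ∎

Wang's target of $90\%$ is on the hard side for every $d\ge1.24$.

**Corollary 7 (Unrestricted Suites).** *Unless P = NP, no polynomial-time algorithm obtains a constant fraction of $\mathrm{OPT}_r$, even if it may select $\alpha r$ benchmarks for an arbitrary constant $\alpha$.*

*Proof.* Equation (1) gives $G_\alpha(\tau,0)\le\alpha\tau^2/(1-\tau)$. Take $\rho=0$ and $\tau$ small in Theorem 2(b). ∎

## 7 Related Work

**Hardness.** Column subset selection is NP-complete (Shitov, 2017). Minimising its residual admits no approximation scheme under the Unique Games Conjecture (Çivril, 2014). Ipsen and Saibaba (2025) treat further selection criteria, and Bhaskara et al. (2025) treat partition constraints. A multiplicative gap in the residual $1-f$ does not by itself give a gap in $f$, because both residuals may be tiny.

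For maximisation, the closest statement we know is the $1-1/e$ hardness noted by Altschuler et al. (2016). It concerns the more general problem in which the candidates differ from the targets. Foster et al. (2015) prove strong hardness for sparse regression on one external target. Çivril and Magdon-Ismail (2013) encode Label Cover by vectors to prove hardness of volume maximisation. Theorem 4 is in the spirit of Raghavendra's (2008) conversion of integrality gaps into hardness, with principal components as the relaxation. We know of no earlier approximation threshold for coverage.

**Algorithms.** The greedy guarantees of Das and Kempe (2011) and Altschuler et al. (2016) depend on submodularity ratios or on smallest eigenvalues of submatrices. Smola (2026) discusses such guarantees for benchmark selection. Volume sampling is due to Deshpande et al. (2006). Deshpande and Rademacher (2010) derandomised it, and Guruswami and Sinop (2012) analysed it with enlarged budgets. We use this algorithm unchanged. Our contribution is the curve and the matching lower bound.

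**Borrowed tools.** Lemma 8 below is a fixed-size counterpart of an identity for determinantal point processes (Dereziński et al., 2020). Its proof compares inclusion probabilities in the manner of Yu (2012). The one-step estimate (2) is standard in the analysis of adaptive sampling (Chen et al., 2025). Equicorrelated vectors are the usual extremal example in this literature.

## 8 Discussion

**Takeaways and limitations.** Low effective dimensionality guarantees that a few benchmarks cover nearly a $d_{\rm eff}^{-1/2}$ share of the variance. In the worst case it gives no help with the rest. These results concern growing suites. With twelve benchmarks, exhaustive search is practical and finds the optimum. Our hard instances contain repeated and nearly dependent benchmarks, so they do not exclude better guarantees for well-conditioned suites.

**Open cases.** We determine the ratio of greedy selection only within a factor of two. Corollary 6 does not cover the boundary $\tau=d^{-1/2}$.

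## References

- J. Altschuler, A. Bhaskara, G. Fu, V. Mirrokni, A. Rostamizadeh, M. Zadimoghaddam. Greedy column subset selection: new bounds and distributed algorithms. *ICML*, 2016.
- A. Bhaskara, S. Mahabadi, M. R. Pittu, A. Vakilian, D. P. Woodruff. Guessing efficiently for constrained subspace approximation. arXiv:2504.20883, 2025.
- Y. Chen, E. N. Epperly, J. A. Tropp, R. J. Webber. Randomly pivoted Cholesky. *Comm. Pure Appl. Math.*, 2025.
- A. Çivril. Column subset selection problem is UG-hard. *J. Comput. Syst. Sci.*, 2014.
- A. Çivril, M. Magdon-Ismail. Exponential inapproximability of selecting a maximum volume sub-matrix. *Algorithmica*, 2013.
- A. Das, D. Kempe. Submodular meets spectral. *ICML*, 2011.
- K. R. Davidson, S. J. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.
- M. Dereziński, R. Khanna, M. W. Mahoney. Improved guarantees and a multiple-descent curve for column subset selection and the Nyström method. *NeurIPS*, 2020.
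- A. Deshpande, L. Rademacher. Efficient volume sampling for row/column subset selection. *FOCS*, 2010.
- A. Deshpande, L. Rademacher, S. Vempala, G. Wang. Matrix approximation and projective clustering via volume sampling. *Theory of Computing*, 2006.
- U. Feige. A threshold of $\ln n$ for approximating set cover. *J. ACM*, 1998.
- D. Foster, H. Karloff, J. Thaler. Variable selection is hard. *COLT*, 2015.
- V. Guruswami, A. K. Sinop. Optimal column-based low-rank matrix reconstruction. *SODA*, 2012.
- I. C. F. Ipsen, A. K. Saibaba. Many (most?) column subset selection criteria are NP hard for a few columns. arXiv:2511.02740, 2025.
- P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? *STOC*, 2008.
- R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 1998.
- Y. Shitov. Column subset selection is NP-complete. arXiv:1701.02764, 2017.
- A. Smola. Submodular benchmark selection. arXiv:2605.02209, 2026.
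- J. Z. Wang. The evaluation blind spot: a stereological theory of benchmark coverage for large language models. arXiv:2606.05169, 2026.
- Y. Yu. On the inclusion probabilities in some unequal probability sampling plans without replacement. *Bernoulli*, 2012.

## Appendix A. Theorem 1 proof: greedy coverage

**Step 1: One greedy step.** Suppose $f(T)<1$. Put $b_j=(I-P_T)\ell_j$ and $R=\frac1k\sum_jb_jb_j^\top$, so that $\operatorname{tr}R=1-f(T)$. If $b_j\ne0$, adding $j$ increases coverage by $b_j^\top Rb_j/\|b_j\|^2$. Averaging with weights $\|b_j\|^2$ gives

$$\text{greedy gain}\ \ge\ \frac{\|R\|_F^2}{1-f(T)}.\tag{2}$$

The nonzero eigenvalues of $R$ are those of $\Sigma/k-B$, where $kB$ is the Gram matrix of the vectors $P_T\ell_j$. The matrix $B$ is positive semidefinite with trace $f(T)$. Apply the triangle inequality to the Frobenius norm, and then to the sum of the $r$ largest eigenvalues. With $\rho=d^{-1/2}$ this gives

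$$\|R\|_F\ge\rho-f(T),\qquad\sqrt r\,\|R\|_F\ge\mathrm{OPT}_r-f(T).\tag{3}$$

**Step 2: Guarantees.** Let $x_j$ be the coverage after $j$ steps. The bound in (a) is less than $\rho$, so we may assume $x_r<\rho$. By (2) and (3),

$$\rho-x_{j+1}\le(\rho-x_j)\frac{1-\rho}{1-x_j},\qquad\text{and hence}\qquad\frac1{\rho-x_{j+1}}\ge\frac1{\rho-x_j}+\frac1{1-\rho}.$$

Summing over $j<r$ gives $x_r\ge r\rho^2/(1+(r-1)\rho)$, which is the bound in (a).

For (b), inequalities (2) and (3) show that each of the $r$ steps gains at least $(\mathrm{OPT}_r-x_r)^2/r$. Thus $\mathrm{OPT}_r\le x_r+\sqrt{x_r}$. Since $x_r\ge x_1\ge1/d$, it follows that $\mathrm{OPT}_r\le(1+\sqrt d)\,x_r$.

**Step 3: Examples.** Let $z,w_0,w_1,\dots,w_n$ be orthonormal. Put $\ell_i=\sqrt\rho\,z+\sqrt{1-\rho}\,w_i$ for $1\le i\le n$. Then $\mu_1\ge\rho$, so $d_{\rm eff}\le d$, and

$$f(T)=\rho\|P_Tz\|^2+O(|T|/n).\tag{4}$$

For any set $T$ of vectors $\sqrt{p_i}\,z\pm\sqrt{1-p_i}\,w_i$ with distinct $w_i$, the Sherman–Morrison formula gives

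$$\|P_Tz\|^2=\frac S{1+S},\qquad S=\sum_i\frac{p_i}{1-p_i}.$$

So as $n\to\infty$, the coverage of every $r$-element set tends to $r\rho^2/(1+(r-1)\rho)$. This completes (a).

Now take $\rho$ slightly larger than $d^{-1/2}$, and add the two vectors $\sqrt{\rho/2}\,z\pm\sqrt{1-\rho/2}\,w_0$. For large $n$ we still have $d_{\rm eff}\le d$ and (4). The new pair spans $z$, so its coverage tends to $\rho$. Each new vector contributes less to $S$ than an old one, so greedy selection takes old vectors in its first two steps. Its ratio at $r=2$ is therefore at most $2\rho/(1+\rho)+o(1)$. Letting $\rho\downarrow d^{-1/2}$ completes (b). ∎

## Appendix B. Theorem 2(a) proof: the algorithm

### Properties of the curve

The quadratic (1) has leading coefficient $-1$ and satisfies $q(\rho)\le0\le q(\tau)$. Hence $G$ lies in $[\rho,\tau]$ and is continuous in $(\alpha,\tau,\rho)$. Moreover,

$$q(x)\ge0\ \Rightarrow\ x\ge G,\qquad\qquad q(x)\le0\text{ and }x<\tau\ \Rightarrow\ x\le G.\tag{5}$$

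For $\rho<\tau<1$, the map $\alpha\mapsto G_\alpha(\tau,\rho)$ is the inverse of

$$x\longmapsto\frac{x-\rho}{\tau-\rho}\cdot\frac{1-x}{\tau-x},\qquad x\in[\rho,\tau).$$

Both factors are nonnegative, increasing and convex in $x$. Both are nonincreasing in $\tau$ and in $\rho$. So $G$ is concave in $\alpha$ and nondecreasing in each of $\alpha,\tau,\rho$. These properties extend to the boundary by continuity.

### Volume sampling

**Lemma 8.** *Let $1\le m<\operatorname{rank}\Sigma$, and define $\nu>0$ by $\sum_i\mu_i/(\mu_i+\nu)=m$. A set $T$ of size $m$ with $1-f(T)\le m\nu$ can be found in deterministic polynomial time.*

*Proof.* Write $\sigma_j$ for the $j$-th elementary symmetric polynomial. If an $m$-element set $T$ is drawn with probability proportional to $\det\Sigma_{TT}$, then

$$\mathbb E[1-f(T)]=(m+1)\frac{\sigma_{m+1}(\mu)}{\sigma_m(\mu)}\tag{6}$$

(Deshpande et al., 2006). The method of conditional expectations finds a set that is at least this good (Deshpande and Rademacher, 2010). Indeed, each conditional expectation has the form (6) for a Schur complement of $\Sigma/k$, so it can be computed exactly from a characteristic polynomial.

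It remains to bound (6). Discard the zero eigenvalues, and let $\mu_{-i}$ be the list with $\mu_i$ removed. Put

$$\nu_i=\frac{\sigma_m(\mu_{-i})}{\sigma_{m-1}(\mu_{-i})},\qquad p_i=\frac{\mu_i\,\sigma_{m-1}(\mu_{-i})}{\sigma_m(\mu)}=\frac{\mu_i}{\mu_i+\nu_i},\qquad\bar p_i=\frac{\mu_i}{\mu_i+\nu}.$$

Then $\sum_ip_i=\sum_i\bar p_i=m$, and (6) equals $\sum_i\mu_i(1-p_i)$.

Newton's inequality $\sigma_{m-1}^2\ge\sigma_m\sigma_{m-2}$ implies that $\sigma_m/\sigma_{m-1}$ is nondecreasing in each variable. Hence $\nu_1\le\nu_2\le\cdots$. So $p_i-\bar p_i$ is nonnegative up to some index and nonpositive afterwards. Consequently there is a number $\mu_*$ with $(\mu_i-\mu_*)(p_i-\bar p_i)\ge0$ for all $i$. Summing over $i$ gives

$$\sum_i\mu_i(1-p_i)\le\sum_i\mu_i(1-\bar p_i)=m\nu.\qquad∎$$

### Assembling the bound

If $r$ is below a constant $r_0\ge3$, exhaustive search gives coverage $\mathrm{OPT}_r\ge\tau\ge G_\alpha(\tau,\rho)$. Otherwise put $m=\lfloor\alpha r\rfloor$. If $\operatorname{rank}\Sigma\le m$, select a basis, which has coverage $1$. In the remaining case use Lemma 8.

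To analyse this case, let $h=\lceil\sqrt r\rceil<r$ and put

$$\rho'=\sum_{i\le h}\mu_i,\qquad\tau'=\sum_{i\le r}\mu_i,\qquad\alpha'=\frac{m-h}{r-h}.$$

Then $\tau'\ge\tau$ and $\alpha'\ge\alpha-1/(r-h)$. Also

$$\rho^2\le\sum_i\mu_i^2\le\rho'^2+\mu_{h+1}\le\rho'^2+\rho'/h,$$

so $\rho'\ge\rho-1/(2h)$.

Split the sum defining $\nu$ at $h$ and at $r$, and apply Jensen's inequality to the middle part:

$$m\le h+\frac{(r-h)(\tau'-\rho')}{\tau'-\rho'+(r-h)\nu}+\frac{1-\tau'}\nu .$$

With $x=1-(m-h)\nu$, this reads

$$1\le\frac{\tau'-\rho'}{\alpha'(\tau'-\rho')+1-x}+\frac{1-\tau'}{1-x}.$$

Clearing the positive denominators gives $(x-\rho')(1-x)\ge\alpha'(\tau'-\rho')(\tau'-x)$. By (5), $x\ge G_{\alpha'}(\tau',\rho')\ge0$. In particular $\nu\le1/(m-h)$, and so

$$f(T)\ge1-m\nu=x-h\nu\ge G_{\alpha'}(\tau',\rho')-\frac h{m-h}.$$

The function $G$ is monotone, and it is uniformly continuous on compact sets. So the right side is at least $G_\alpha(\tau,\rho)-\varepsilon$ once $r_0$ is large enough in terms of $\alpha$ and $\varepsilon$. ∎

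## Appendix C. Theorem 4 proof: gap transfer

### Label Cover

An instance consists of a bipartite multigraph with edge set $E$, label sets $\mathcal X$ and $\mathcal Y$ for its two sides, and a map $\pi_e:\mathcal X\to\mathcal Y$ for each edge. A labelling *satisfies* $e=(a,b)$ if $\pi_e$ sends the label of $a$ to the label of $b$. We use the following consequence of the PCP theorem and parallel repetition (Raz, 1998; Feige, 1998).

> For every $\eta>0$ there are fixed label sets and a fixed degree bound for which it is NP-hard to distinguish instances in which some labelling satisfies every edge from instances in which every labelling satisfies at most $\eta|E|$ edges.

### Construction

**Constants.** Choose orthonormal coordinates on a finite-dimensional space $H$ containing the base and $U$, so that $U$ is spanned by the first $s$ coordinate vectors $u_1,\dots,u_s$. Rational points are dense on spheres, and $f_0$ is continuous at linearly independent lists. After an arbitrarily small change in $\tau_0$ and $\psi$, we may therefore assume that the $g_i$ are rational. After a slight increase in $\rho$, we may assume that $\sqrt\rho$ and $\sqrt{1-\rho}$ are rational.

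Let $\delta\in(0,1)$ be a small rational number. Put

$$M=4\alpha s/\delta^2,\qquad\eta=\delta/M^2,$$

and take a Label Cover instance for this $\eta$. Delete isolated vertices and replace each edge by $\lceil1/\delta\rceil$ parallel copies. All degrees now lie between $1/\delta$ and a constant.

**Spaces.** We work in the orthogonal sum of the following spaces.

- For each edge $e$ there is a copy $H_e$ of $H$. It contains copies $g_{e,i}$, $u_{e,j}$ and $U_e$ of $g_i$, $u_j$ and $U$.
- For each vertex $v$ and each possible label $x$ of $v$ there is a *cell* $W_{v,x}$ of dimension $t_v=\lfloor\delta\deg v\rfloor\ge1$.

Let $W$ be the sum of all cells.

**Keys.** There is one key for each triple $i=(e,x,j)$ with $e=(a,b)\in E$, $x\in\mathcal X$ and $j\in[s]$. This key *uses* the two cells $W_{a,x}$ and $W_{b,\pi_e(x)}$.

In each cell $W_{v,x}$, assign a rational unit vector, called a *tag*, to every key that uses the cell. Choose the tags so that any $t_v$ or fewer of them are linearly independent. The dimensions and the numbers of tags are bounded by constants, so finitely many configurations suffice, and we fix them in advance. Hence there is a constant $\gamma>0$ such that any $t_v$ or fewer tags of one cell form a matrix with least singular value at least $\gamma$.

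Let $\omega_i$ be $3/5$ times the tag of key $i$ in its first cell plus $4/5$ times its tag in its second cell. The key itself is the unit vector

$$\kappa_i=\xi\,u_{e,j}+\sqrt{1-\xi^2}\;\omega_i .$$

Here $\xi>0$ is a constant such that $\xi$ and $\sqrt{1-\xi^2}$ are rational and

$$\frac{5\,\xi\sqrt{|\mathcal X|}}{3\gamma\sqrt{1-\xi^2}}\le\delta.\tag{7}$$

**The suite.** Take all the keys, together with $J$ copies of each vector $g_{e,i}$. We call the latter *base vectors*. Choose the constant $J$ so that keys make up at most a $\delta$ fraction of the suite. The construction takes polynomial time. Let $f$ be the coverage function of this suite, and put $r_1=s|E|$.

### Step 1: Completeness

Suppose the labelling $(x_v)$ satisfies every edge. Let $T$ consist of the $r_1$ keys $(e,x_a,j)$ with $e=(a,b)\in E$ and $j\in[s]$.

These keys are linearly independent, because their components $\xi u_{e,j}$ are. They lie in $U^*\oplus W^*$, where

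$$U^*=\bigoplus_eU_e,\qquad W^*=\bigoplus_vW_{v,x_v}.$$

We have $\dim U^*=r_1$ and $\dim W^*\le\delta\sum_v\deg v=2\delta|E|$. So the span of $T$ contains a subspace of $U^*$ of codimension at most $2\delta|E|$.

The operator $\mathcal C=\frac1{N|E|}\sum_{e,i}g_{e,i}g_{e,i}^\top$ is block diagonal, and each block has trace $1/|E|$. Hence $\|\mathcal C\|\le1/|E|$. Since $\operatorname{tr}(P_{U^*}\mathcal C)\ge\tau_0$, we obtain $\operatorname{tr}(P_T\mathcal C)\ge\tau_0-2\delta$. This trace is the mean of $\|P_Tg\|^2$ over the base vectors $g$. Therefore

$$f(T)\ge\tau_0-3\delta.\tag{8}$$

### Step 2: Few edges are open

Now suppose that every labelling satisfies at most $\eta|E|$ edges. Let $T$ be any set with $|T|\le(1+\delta)\alpha r_1$.

Call a cell $W_{v,x}$ *crowded* if more than $t_v$ keys of $T$ use it. Let $\Lambda_v$ be the set of labels $x$ for which $W_{v,x}$ is crowded. A crowded cell is used more than $\delta\deg v$ times, and each key uses two cells. Hence

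$$\delta\sum_v|\Lambda_v|\deg v\le2|T|\le4\alpha s|E| .$$

By the choice of $M$, at most $\delta|E|$ edges meet a vertex with $|\Lambda_v|>M$.

Call $e=(a,b)$ *open* if some $x\in\Lambda_a$ has $\pi_e(x)\in\Lambda_b$, and *closed* otherwise. Label each vertex $v$ independently and uniformly from $\Lambda_v$, or arbitrarily if $\Lambda_v$ is empty. An open edge whose two lists have size at most $M$ is satisfied with probability at least $M^{-2}$. So there are at most $M^2\eta|E|=\delta|E|$ such edges. In total, at most $2\delta|E|$ edges are open.

### Step 3: Keys on closed edges add almost nothing

Let $T^\circ$ be the set of keys of $T$ on closed edges. Each of them uses at least one cell that is not crowded. Give arbitrary real coefficients $c_i$ to all the keys of $T$. Summing squared norms over the cells that are not crowded gives

$$\Big\|\sum_ic_i\omega_i\Big\|^2\ge\Big(\frac{3\gamma}5\Big)^2\sum_{i\in T^\circ}c_i^2.\tag{9}$$

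Let $T_e$ be the set of base vectors of $T$ that lie in $H_e$, and define

$$V=W\ \oplus\bigoplus_{e\text{ open}}H_e\ \oplus\bigoplus_{e\text{ closed}}\operatorname{span}T_e .$$

Take a unit vector $y$ in the span of $T$. Write it as a linear combination of $T$, with coefficients $c_i$ on the keys. Its component in $W$ is $\sqrt{1-\xi^2}\sum_ic_i\omega_i$, and this has norm at most $1$. Moreover,

$$y-\xi\sum_{i=(e,x,j)\in T^\circ}c_i\,u_{e,j}\ \in\ V.$$

The vectors $u_{e,j}$ are orthonormal, and each occurs at most $|\mathcal X|$ times in this sum. By Cauchy–Schwarz, (9) and (7),

$$\operatorname{dist}(y,V)\le\xi\sqrt{|\mathcal X|}\Big(\sum_{i\in T^\circ}c_i^2\Big)^{1/2}\le\delta .$$

Thus $\|P_T(I-P_V)\|=\|(I-P_V)P_T\|\le\delta$. For every unit vector $g$ it follows that $\|P_Tg\|\le\|P_Vg\|+\delta$, and so $\|P_Tg\|^2\le\|P_Vg\|^2+3\delta$.

On a closed edge $e$, the mean of $\|P_Vg_{e,i}\|^2$ over $i$ is at most $\psi(|T_e|/s)$. Base vectors on open edges make up at most a $2\delta$ fraction of the suite, and keys at most a $\delta$ fraction. By Jensen's inequality,

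$$f(T)\le\frac1{|E|}\sum_e\psi\Big(\frac{|T_e|}s\Big)+6\delta\le\psi\big((1+\delta)\alpha\big)+6\delta\le(1+\delta)\psi(\alpha)+6\delta.\tag{10}$$

The last inequality uses concavity and $\psi(0)\ge0$.

### Step 4: Bounding the effective dimensionality

Let $\ell_1,\dots,\ell_k$ be the suite constructed so far, and let $z$ be a new unit vector orthogonal to it. The final suite consists of $z$ and the vectors $\sqrt\rho\,z+\sqrt{1-\rho}\,\ell_i$. Its budget is $r=r_1+1$.

Every vector of the final suite has squared inner product at least $\rho$ with $z$. Hence $\mu_1\ge\rho$ and $d_{\rm eff}\le\rho^{-2}$. Its coverage function $f'$ satisfies

$$f'(T\cup\{z\})=\frac{1+k\big(\rho+(1-\rho)f(T)\big)}{k+1}.$$

Since $k\ge r_1\ge1/\delta$, this exceeds $\rho+(1-\rho)f(T)$ by an amount between $0$ and $\delta$. For the same reason, $\alpha r\le(1+\delta)\alpha r_1$.

In the satisfiable case, (8) gives

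$$\mathrm{OPT}_r\ge\rho+(1-\rho)\tau_0-3\delta .$$

In the other case, adding $z$ to a set cannot decrease its coverage, so (10) gives

$$\mathrm{OPT}_{\alpha r}\le\rho+(1-\rho)\psi(\alpha)+\delta\,(\psi(\alpha)+7).$$

Taking $\delta$ small enough proves the theorem. ∎

## Appendix D. Proposition 5 proof: the extremal base

We use two standard Gaussian estimates (Davidson and Szarek, 2001).

- An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $t$ with probability at most $\exp(-t^2/(2L^2))$.
- An $s\times N$ standard Gaussian matrix has operator norm greater than $\sqrt s+\sqrt N+t$ with probability at most $\exp(-t^2/2)$.

**Step 1: The random base.** Fix a large integer $C$ and a small $\zeta>0$. Put $N=Cs$, where $s$ will be taken large. Draw $a_1,\dots,a_N$ independently from $\mathcal N(0,I_s/s)$, and let $\hat a_i=a_i/\|a_i\|$. With $w_1,\dots,w_N$ the standard basis of $\mathbb R^N$, define

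$$g_i=\sqrt{\tau_0}\,\hat a_i+\sqrt{1-\tau_0}\,w_i\ \in\ \mathbb R^s\oplus\mathbb R^N .$$

These unit vectors are linearly independent, and $\|P_Ug_i\|^2=\tau_0$ for $U=\mathbb R^s$.

Let $\beta=\tau_0/(1-\tau_0)$. By the Woodbury identity, the compression of $P_T$ to $U$ is

$$B_T=I-\Big(I+\beta\sum_{j\in T}\hat a_j\hat a_j^\top\Big)^{-1}.$$

For $i\notin T$, the vector $w_i$ is orthogonal to the span of $T$. So $\|P_Tg_i\|^2=\tau_0\,\hat a_i^\top B_T\hat a_i$ for such $i$, and

$$f_0(T)\le\frac{|T|}N+\tau_0\,\Big\|\frac1C\sum_{i=1}^N\hat a_i\hat a_i^\top\Big\|\cdot\frac{\operatorname{tr}B_T}s .$$

Define

$$Q_T=\Big(I+\beta\sum_{j\in T}a_ja_j^\top\Big)^{-1},\qquad Y_T=1-\frac{\operatorname{tr}Q_T}s\in[0,1).$$

With probability tending to $1$ as $s\to\infty$, we have $\|a_i\|^2\ge1/(1+\zeta)$ for all $i$, and $\|\sum_ia_ia_i^\top\|\le(\sqrt C+2)^2$. On this event $\hat a_i\hat a_i^\top\preceq(1+\zeta)a_ia_i^\top$. The function $\lambda/(1+\lambda)$ is increasing, is concave and vanishes at $0$, so $\operatorname{tr}B_T/s\le(1+\zeta)Y_T$. Therefore, simultaneously for all $T$,

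$$f_0(T)\le\frac{|T|}{Cs}+(1+\zeta)^2\Big(1+\frac2{\sqrt C}\Big)^2\tau_0Y_T.\tag{11}$$

**Step 2: The mean.** Let $y_n=\mathbb EY_T$ for $|T|=n$. Adding one vector to $T$ decreases $\operatorname{tr}Q_T$ by an amount in $[0,1]$. So $y_{n-1}\le y_n\le y_{n-1}+1/s$ for $n\ge1$. The Sherman–Morrison formula gives

$$sY_T=\sum_{i\in T}\beta\,a_i^\top Q_Ta_i=\sum_{i\in T}\frac{\beta\,a_i^\top Q_{T\setminus i}\,a_i}{1+\beta\,a_i^\top Q_{T\setminus i}\,a_i}.$$

Since $a_i$ is independent of $Q_{T\setminus i}$, we have $\mathbb E\,a_i^\top Q_{T\setminus i}\,a_i=1-y_{n-1}$. Put $x=\tau_0y_{n-1}<\tau_0$. Jensen's inequality yields

$$\frac x{\tau_0}\le y_n\le\frac ns\cdot\frac{\beta(1-y_{n-1})}{1+\beta(1-y_{n-1})}=\frac ns\cdot\frac{\tau_0-x}{1-x}.$$

By (5), $x\le G_{n/s}(\tau_0,0)$. Hence

$$\tau_0y_n\le G_{n/s}(\tau_0,0)+1/s.\tag{12}$$

This also holds for $n=0$, since $y_0=0$.

**Step 3: All subsets at once.** Let $A$ be the matrix with columns $a_j$ for $j\in T$. The gradient of $A\mapsto\operatorname{tr}(I+\beta AA^\top)^{-1}$ is $-2\beta Q_T^2A$. It has rank at most $s$. Its singular values have the form $2\beta\lambda/(1+\beta\lambda^2)^2\le\sqrt\beta$, where $\lambda$ is a singular value of $A$. So $Y_T$ is a $(\sqrt\beta/s)$-Lipschitz function of the standard Gaussian matrix $\sqrt s\,A$. A union bound gives

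$$\Pr\big[\,Y_T>y_{|T|}+\zeta\text{ for some }T\,\big]\le2^{Cs}\exp\Big(-\frac{\zeta^2s^2}{2\beta}\Big),$$

which tends to $0$ as $s\to\infty$.

For large $s$, by (11) and (12), some outcome therefore satisfies

$$f_0(T)\le\frac{|T|}{Cs}+(1+\zeta)^2\Big(1+\frac2{\sqrt C}\Big)^2\Big(G_{|T|/s}(\tau_0,0)+\frac1s+\zeta\Big)$$

for every $T$. Choose $C$ large, $\zeta$ small and then $s$ large. Since $G\le1$, the right side is at most $\psi(|T|/s)$. The function $\psi$ is concave and nondecreasing by the properties of $G$ in Appendix B. ∎
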